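\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ran}{\operatorname{ran}}

\begin{document}

\title{Multi-Tenant Control over Fog: A $\mu\log\mu$ Capacity Law for Endpoints With Poisson Availability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many control loops one unreliable fog endpoint can stabilize. The endpoint is available at the instants of a Poisson process of rate $\mu$ and serves one tenant per instant, with a fixed positive latency. The tenants are linear plants of finitely many types. To a single-input plant whose unstable poles have real parts $\sigma_1\ge\sigma_2\ge\cdots$ we assign the load $\sigma_2+\sigma_4+\sigma_6+\cdots$. As $\mu\to\infty$, a population of order $\mu\log\mu$ such tenants can be stabilized in mean square if its total load is below $(1-\epsilon)\mu\log\mu$. If each plant's unstable poles are real or at most two in number, no causal scheduler and controller can carry a load above $(1+\epsilon)\mu\log\mu$. Thus only every second unstable pole counts, and network latency does not affect the leading term. Static sharing, in contrast, supports only $O(\mu)$ unstable tenants. For controllable plants with any number of inputs and only unstable poles, the capacity for large $\mu$ is infinite under full actuation and of order $\mu\log\mu$ otherwise.
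\end{abstract}

\section{Introduction}

A main reason to move controllers into the fog is that one endpoint can then serve many devices. Inaltekin, Gorlatova and Chiang \cite{IGC} modeled an endpoint that is randomly ON or OFF and is reached with a delay. For independent ON and OFF states they derived the optimum controller and cost of a single linear plant. Their first open problem is to provision one endpoint for many tenants.

Before a joint cost can be optimized, one must know when it is finite. This is the admission problem studied here. It is easy when one control action can reset a plant. A plant with more unstable modes than inputs, however, needs several coordinated actions, and each must be chosen before the time of the next is known. Moreover, a scheduler that looks at the states couples the tenants and makes the problem nonlinear, so Riccati recursions no longer describe the optimum.

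We study an endpoint whose ON instants form a Poisson process of large rate $\mu$. The plant types and the latency are held fixed. The contributions are the following.
\begin{itemize}
\item We identify the load that a single-input plant places on the endpoint. If its unstable poles have real parts $\sigma_1\ge\dots\ge\sigma_n>0$, counted with multiplicity, the load is
\begin{equation}\label{eq:chi}
\chi(A)=\sigma_2+\sigma_4+\dots+\sigma_{2\lfloor n/2\rfloor}.
\end{equation}
We construct a policy that carries a total load of $(1-o(1))\mu\log\mu$. It steers each plant through the times of its services as well as through their amplitudes.
\item We prove a matching converse when the unstable poles of each plant are real or at most two in number. It covers all causal policies, including nonlinear and randomized ones.
\item For controllable plants with only unstable poles and any number of inputs, we show that the order $\mu\log\mu$ holds unless the plant is fully actuated.
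\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} gives the model and the main theorem. Section~\ref{sec:static} treats static sharing as a baseline. Sections~\ref{sec:ach} and~\ref{sec:conv} prove the two halves of the main theorem, and Section~\ref{sec:multi} treats several inputs. Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

For one single-input loop with independent packet losses, the mean-square threshold is set by the product of the unstable eigenvalues \cite{Sinopoli,Elia}. In continuous time this quantity becomes the entropy $h(A)=\sigma_1+\dots+\sigma_n$, which also governs data-rate theorems \cite{NairEvans}. Our static baseline is a version of this known determinant bound. The tradeoff among latency, rate and reliability for a single loop is studied in \cite{LiuNair}.

For shared lossy channels, Ishii \cite{Ishii} derived limitations under periodic switching, and Kundu and Quevedo \cite{KQ} characterized stabilizing periodic schedules by matrix conditions. Liu et al.\ \cite{LiuQ} obtained an exact stability condition for scheduling many remote estimators. There, one successful delivery resets a system's error, as in our fully actuated case. We know of no earlier sharp admission law, over all schedulers, for plants that one service cannot reset.

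That timing carries information is known from \cite{AV}, and this was applied to stabilization in \cite{KFR}. Those works use a decoder that reads the timing, whereas our actuators only apply what they receive. The benefit of choosing impulse times from the state was shown for first-order plants in \cite{AB}.

We borrow three mathematical ideas. Moving the nodes and weights of a measure while keeping its moments fixed comes from the theory of canonical representations \cite{KS}. We bound determinants with the Harish-Chandra--Itzykson--Zuber formula \cite{HC,IZ}. The converse uses a quantitative Sard argument in the spirit of \cite{Yomdin,KOS}.

\section{Multi-Tenant Control over Fog}\label{sec:model}

\subsection{System Model}

Between services, the state of a tenant obeys
\begin{equation}
dx=Ax\,dt+dw ,
\end{equation}
and a service at time $t$ applies an impulse, $x(t)=x(t^-)+Bu$. The pair $(A,B)$ is stabilizable. A pole is \emph{unstable} if its real part is positive, and the \emph{unstable part} of the plant is its quotient by all other modes. The disturbances $w$ are independent Brownian motions whose covariances are nonsingular on the unstable parts. A zero-order hold is covered by adding the held input to the state, which adds no unstable pole.

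The ON instants of the endpoint form a Poisson process of rate $\mu$, independent of the disturbances. This is the short-slot limit of the model in \cite{IGC} with independent ON states. If turns are offered at Poisson rate $\mu_0$ and each is usable with probability $p$, then $\mu=p\mu_0$.

The round-trip latency is a constant $M>0$. We label each ON instant by the time at which its control would reach the plant. As in \cite{IGC}, latency both ages the measurements and spaces out the controls.

\begin{definition}
At each ON instant $t$, a \emph{policy} selects at most one tenant and an impulse for it. The choice may depend on the initial states, all states up to time $t-M$, the ON instants up to $t$, and private randomness. Two services of the same tenant must be at least $M$ apart.
\end{definition}

\subsection{Admission Problem}

\begin{definition}
A population is \emph{stabilizable} if, for all initial states, some policy achieves $\sup_t\E|x_i(t)|^2<\infty$ for every tenant $i$.
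\end{definition}

Fix finitely many plant types $(A_c,B_c)$ and numbers $\alpha_c>0$. Let there be $\lfloor\alpha_c\,\mu\log\mu\rfloor$ tenants of type $c$. Logarithms are natural. The main result is as follows.

\begin{theorem}\label{thm:main}
Assume that every type has a single input.
\begin{enumerate}
\item[(a)] If $\sum_c\alpha_c\chi(A_c)<1$, the population is stabilizable for all large $\mu$.
\item[(b)] Assume also that the unstable poles of each type are all real or are at most two in number. If $\sum_c\alpha_c\chi(A_c)>1$, then for all large $\mu$ every policy leaves the second moment of some tenant unbounded.
\end{enumerate}
\end{theorem}

Throughout, $C$ denotes constants independent of $\mu$, the states and the policy. We write $X\lesssim Y$ if $X\le C(\log\mu)^CY$, and $X\asymp Y$ if this holds in both directions.

\section{Control over Fog With Static Sharing}\label{sec:static}

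Call a policy \emph{static} if an ON instant at time $t$ is offered to tenant $i$ with a probability $\pi_i(t)$ fixed in advance, independently of the past. Time division and random dispatch are examples. The impulses may still be chosen arbitrarily.

\begin{theorem}\label{thm:static}
If a static policy stabilizes a population of single-input tenants, then $\sum_ih(A_i)\le\mu/2$.
\end{theorem}

\begin{IEEEproof}
Pass to the unstable part of tenant $i$, of order $n$ and with noise covariance $W$. Let $\Sigma=\E xx^\top$ and $\Sigma^+=\E(x+Bu)(x+Bu)^\top$, where $u$ is the impulse that an offer at time $t$ would produce. Conditioning on the last offer gives, for almost every $t$,
\[
\dot\Sigma=A\Sigma+\Sigma A^\top+W+\mu\pi_i(\Sigma^+-\Sigma).
\]
In the inner product defined by $\Sigma^{-1}$, an impulse leaves the $n-1$ coordinates orthogonal to $B$ unchanged. Hence $\tr(\Sigma^{-1}\Sigma^+)\ge n-1$ and
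\[
\tfrac{d}{dt}\log\det\Sigma\ge2h(A_i)-\mu\pi_i .
\]
Sum over $i$ and use $\sum_i\pi_i\le1$.
\end{IEEEproof}

For example, static sharing admits at most $\mu/12$ plants with poles $3,2,1$. By Theorem~\ref{thm:main}, the true capacity is $(\frac12+o(1))\mu\log\mu$.

\section{Control over Fog With Adaptive Sharing}\label{sec:ach}

We first reduce Theorem~\ref{thm:main}(a) to a problem about one tenant, and then solve that problem.

\subsection{Decoupling the Tenants}

Fix $0<\varepsilon<1/5$ and put
\[
L=\lceil\mu^\varepsilon\rceil,\qquad \nu=\mu/L,\qquad\delta=\mu^{2\varepsilon-1}.
\]
A \emph{routine} of length $H$ controls one noise-free plant from a known state $x$ by making calls, one at a time. A call made at time $s$ is served at $s+\xi$, where the waits $\xi$ are independent and exponential with rate $\nu$. The routine may randomize. It chooses the impulse and the next call time after seeing $\xi$. If a wait reaches $\delta$, it withdraws the call and stops.

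\begin{definition}
A routine has \emph{load} $\rho$ if the following hold for all large $\mu$ and all $x$.
\begin{enumerate}
\item[(R1)] It makes at most $C$ calls. Its services lie in $[0,H-M]$ and are at least $M$ apart. Its impulses have size at most $\mu^C|x|$.
\item[(R2)] If no wait reaches $\delta$, then $|x(H)|\le|x|/4$.
\item[(R3)] At each fixed time, a call is waiting with probability at most $\rho/(\nu\log\mu)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:share}
Suppose the types have routines with a common $\varepsilon$, a common length $H=O(\log\mu)$, and loads satisfying $\sum_c\alpha_c\rho_c<1$. Then for large $\mu$ the population is stabilizable, by impulses with bounded second moments.
\end{lemma}

\begin{IEEEproof}
Give each ON instant to one of $L$ workers, chosen uniformly. The workers then have independent Poisson streams of rate $\nu$. Divide time into epochs of length $H$. In each epoch, every tenant runs its routine from the prediction $\hat x$ of its state at the start of the epoch. A call occupies an idle worker until it is served or withdrawn. If a call finds no idle worker, all routines stop for that epoch.

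Until such an overflow, the system has the same law as one with infinitely many workers. In that system the routines are independent given the predictions. By (R3), the number of other calls waiting at a tenant's call time is a sum of independent Bernoulli variables with mean at most $L\sum_c\alpha_c\rho_c$. The Chernoff bound makes the overflow probability $e^{-\Omega(L)}$ per call. A wait reaches $\delta$ with probability $e^{-\nu\delta}=e^{-\Omega(L)}$.

There are $O(\mu\log\mu)$ calls, so the epoch has neither kind of failure with probability $1-e^{-\Omega(L)}$. In every case, (R1) bounds the noise-free state by $\mu^C|\hat x|$. By (R2), its conditional second moment at the end of the epoch is at most $|\hat x|^2/4$.

The true state differs from the noise-free state by the disturbance accumulated over a time of at most $H+M$. The $L^2$ norms at the starts of epochs therefore satisfy $v_{k+1}\le v_k/2+\mu^C$. They are bounded, and (R1) bounds the states and impulses within each epoch.
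\end{IEEEproof}

\subsection{Steering Through Service Times}

Let $(A,B)$ be controllable and single-input, with only unstable poles. Put $b(s)=e^{-As}B$. Without noise, impulses $u_l$ at times $t_l$ give
\begin{equation}\label{eq:state}
x(t)=e^{At}\Big(x(0)+\sum_{t_l\le t}u_l\,b(t_l)\Big).
\end{equation}
For nodes $s=(s_1\le\dots\le s_n)$, let $\cE(s)=\sum_r\sigma_rs_r$. Moving one node forward from $t'$ to $t''$ increases $\cE$ by
\begin{equation}\label{eq:move}
\int_{t'}^{t''}\sigma_{1+z(t)}\,dt,
\end{equation}
where $z(t)$ counts the other nodes in $(-\infty,t]$. If no node occurs more than twice, let $D(s)=\det(b(s_1),\dots,b(s_n))$, with the derivative $b'$ used at the second copy of a double node.

\begin{lemma}\label{lem:det}
In (i) and (ii), the nodes lie in an interval of length $O(\log\mu)$.
\begin{enumerate}
\item[(i)] For bounded derivative orders $q_r$,
\[
|\det(b^{(q_1)}(s_1),\dots,b^{(q_n)}(s_n))|\lesssim e^{-\cE(s)}.
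\]
\item[(ii)] If the poles are real and distinct nodes are at least $M$ apart, then $|D(s)|\asymp e^{-\cE(s)}$.
\item[(iii)] Fix finitely many nondecreasing integer $n$-tuples $j$, with no entry occurring more than twice. There is $c>0$ such that every interval of length $1/c$ far enough to the right contains a $T$ with $|D(Tj)|\ge c\,e^{-\cE(Tj)}$ for all these tuples.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:det}. The next lemma is the main construction. It writes the state as a list of planned impulses and repairs the list whenever a service is late. Each later service contributes two unknowns to the repair, its time and its amplitude. This is why the poles are used up in pairs.

\begin{lemma}\label{lem:routine}
Let $(A,B)$ be as above and $\rho>\chi(A)$. For every small enough $\varepsilon$, and then every large enough constant $H_0$, there is a routine of length $H=H_0\log\mu$ with load $\rho$.
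\end{lemma}

\begin{IEEEproof}
If $n$ is even, append a simulated controllable mode with a pole in $(0,\sigma_n)$ and initial value zero. This leaves $\chi$ unchanged, so assume $n=2m+1$.

Choose $\rho'\in(\chi,\rho)$ and a positive integer $J$ with $(1+1/J)\rho'<\rho$. Let $\varepsilon$ satisfy $\chi/\rho'\le1-5\varepsilon$. Take $T=(\log\mu)/\rho'+O(1)$ from Lemma~\ref{lem:det}(iii), applied to $(0,1,1,\dots,m,m)$ and to all $n$-element subsets of $\{0,\dots,n\}$. If $x=0$, the routine does nothing.

\emph{The initial plan.} Draw $\phi$ uniformly from $[0,JT]$. Set $s_l=\phi+lT$ for $0\le l\le\lceil H/T\rceil+n$. For $l\ge n$, put
\[
\beta_l=R\,\mu^{-\varepsilon(l-n)/n},\qquad R=\mu^{C_1}|x|.
\]
Determine $\beta_0,\dots,\beta_{n-1}$ from
\begin{equation}\label{eq:plan}
x+\sum_l\beta_l\,b(s_l)=0 .
\end{equation}

The \emph{reference plan} is obtained by dropping the term $x$ from \eqref{eq:plan}, with $R$ unchanged. Its amplitudes do not depend on $\phi$. By Cramer's rule and Lemma~\ref{lem:det}, the contribution of $\beta_n$ to $\beta_j$, $j<n$, has size
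\[
\asymp R\,e^{-T(\sigma_{j+1}+\dots+\sigma_n)}.
\]
The contribution of each later $\beta_l$ is $\lesssim e^{-\sigma_nT}$ times this. That of $x$ is at most $\mu^C|x|$, with $C$ independent of $H_0$.

We can therefore fix $C_1$, independently of $H_0$, so that the actual and reference amplitudes have equal signs and their values of $\log|\beta_j|$ differ by at most $\mu^{-2}$. In both plans,
\begin{equation}\label{eq:ratio}
|\beta_l|\lesssim R,\qquad|\beta_l/\beta_{l+j}|\lesssim\mu^{\varepsilon}\quad(1\le j\le m).
\end{equation}

\emph{Repairing the plan.} Call $l$ is made at the current value of $s_l$, provided that $\phi+lT\le H-M-1$. Define $c_j,d_j$, as functions of the nodes, by
\[
-b'(s_l)=c_0\,b(s_l)+\sum_{j=1}^m\big(c_j\,b(s_{l+j})+d_j\,b'(s_{l+j})\big).
\]
While call $l$ waits, let the plan evolve by
\begin{equation}\label{eq:flow}
\begin{aligned}
\dot s_l&=1,&\dot\beta_l&=\beta_lc_0,\\
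\dot s_{l+j}&=\beta_ld_j/\beta_{l+j},&\dot\beta_{l+j}&=\beta_lc_j ,
\end{aligned}
\end{equation}
for $1\le j\le m$. This preserves \eqref{eq:plan}. When the call is served, the time is $s_l$. Apply the impulse $\beta_l$ and freeze that entry.

Consider plans whose coordinates $(s_l,\log|\beta_l|)$ lie within $\mu^{-\varepsilon}$ of their initial values. The denominator in Cramer's rule for $c_j,d_j$ remains $\asymp e^{-\cE}$ there, because Lemma~\ref{lem:det}(i) bounds its gradient. The nodes of the denominator arise from those of the numerator by moving one node from $s_l$ to $s_{l+j}$. So \eqref{eq:move} gives
\[
|c_j|,\,|d_j|\lesssim e^{T(\sigma_2+\sigma_4+\dots+\sigma_{2j})}\lesssim\mu^{1-5\varepsilon}.
\]
The same bound holds for their partial derivatives.

By \eqref{eq:ratio}, the vector field \eqref{eq:flow} and its Lipschitz constant are $\lesssim\mu^{1-4\varepsilon}$ in the coordinates $(s_l,\log|\beta_l|)$. The flow runs for a total time $O(\delta)$. It thus moves the plan by $\lesssim\mu^{-2\varepsilon}$ and never leaves the region considered. By Gronwall's inequality, the actual and reference plans stay within $2\mu^{-2}$ of each other when they are driven by the same waits.

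\emph{Verification.} Property (R1) is now clear. At time $H$, \eqref{eq:state} and \eqref{eq:plan} give
\[
x(H)=-\sum_{l\text{ unserved}}\beta_l\,e^{A(H-s_l)}B.
\]
If no wait reached $\delta$, each unserved $l$ has $s_l\ge H-M-2$ and $l\ge H/T-J-1$. Hence
\[
|x(H)|\lesssim\mu^{C_1-\varepsilon(H/T-J-1-n)/n}|x|.
\]
Since $H/T\to H_0\rho'$, (R2) holds for large $H_0$.

The flow commutes with time shifts. The reference call times are therefore $\phi+S_l$, where $S_l$ depends on the waits but not on $\phi$. Call $l$ can be waiting at time $t$ only if
\[
t-\phi\in[S_l-2\mu^{-2},\,S_l+\xi_l+2\mu^{-2}].
\]
This has probability at most $(1/\nu+4\mu^{-2})/(JT)$. For a given $t$, at most $J+1$ indices $l$ are possible. The choice of $J$ now gives (R3).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
Strictly stable modes stay bounded under the impulses of Lemma~\ref{lem:share}, so we discard them. For $\kappa>0$, a routine for $A+\kappa I$ gives one for $A$ when its impulses are multiplied by $e^{-\kappa t}$. All poles of $A+\kappa I$ are unstable, and $\chi(A+\kappa I)\to\chi(A)$ as $\kappa\to0$. Choose $\kappa$ and $\rho_c>\chi(A_c+\kappa I)$ with $\sum_c\alpha_c\rho_c<1$. Then apply Lemmas~\ref{lem:routine} and~\ref{lem:share}.
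\end{IEEEproof}

\section{Limits of Adaptive Sharing}\label{sec:conv}

We now show that a suitable potential grows at rate $\chi$, and that a service lowers it by at most about $\log\mu$ on average.

Pass to the unstable part of each tenant, and replace its state by
\[
x(t)+\int_t^\infty e^{A(t-s)}\,dw(s).
\]
The added term has a constant finite second moment. The new state obeys the noise-free dynamics, and its initial value is a nondegenerate Gaussian vector. Reveal all disturbances and private randomness at time zero. The ON process is still Poisson in the enlarged filtration. Thus, for a set of times $Z$ known at a stopping time,
\begin{equation}\label{eq:hit}
\Pr\{\text{a later ON instant lies in }Z\}\le\mu|Z|,
\end{equation}
where $|Z|$ is its Lebesgue measure.

Fix an integer $K$ and put $H=K\log\mu$. Cut each tenant's history into \emph{blocks}. A block ends at its $K$th service, after time $H$, or at a fixed final time, whichever comes first. Within a block, we measure time from its start and condition on the past. Its length is $\tau$, and its services occur at $t_1<\dots<t_k$ with impulses $u_1,\dots,u_k$. Constants may now depend on $K$.

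\subsection{The Effect of One Service}

Let $\eta_l=\operatorname{dist}(x(t_l^-),\ran B)/|x(t_l^-)|$, with $\eta_l=1$ for $l>k$. Then $|x(t_l)|\ge\eta_l|x(t_l^-)|$.

\begin{lemma}\label{lem:align}
Suppose that $\operatorname{rank}B\le d$, that $\ran B$ contains no nonzero $A$-invariant subspace, and that $x(0)\ne0$. Then $\Pr\{\eta_l<\eta\}\le C\mu H\eta^{1/d}$ for $0<\eta\le1$.
\end{lemma}

\begin{IEEEproof}
Let $\Pi$ be the orthogonal projection with kernel $\ran B$. The subspaces $\bigcap_{q\le j}\ker\Pi A^q$ decrease strictly with $j$ until they vanish. Hence $y\mapsto(\Pi y,\Pi Ay,\dots,\Pi A^dy)$ is injective.

For $y\ne0$, cover $[0,H]$ by $O(H)$ intervals of a small fixed length. On each, some coordinate of $\Pi e^{At}y$ has a derivative of some order $q\le d$ whose modulus stays above a fixed multiple of the maximum of $|e^{At}y|$ on that interval. The standard sublevel estimate states that $|g^{(q)}|\ge1$ on an interval, with $q\ge1$, implies $|\{|g|<\eta\}|\le C\eta^{1/q}$. For $q=0$ this set is empty when $\eta\le1$.

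So the times at which $|\Pi e^{At}y|<\eta|e^{At}y|$ have measure at most $CH\eta^{1/d}$. Apply \eqref{eq:hit} at the previous service, or at the start of the block. By induction, the state remains nonzero almost surely.
\end{IEEEproof}

\subsection{The Effect of One Block}

For a single-input plant with real poles, use the cascade coordinates
\begin{equation}\label{eq:cascade}
\dot x_1=\sigma_1x_1,\quad\dot x_r=\sigma_rx_r+x_{r-1},\quad B=(1,0,\dots,0)^\top.
\end{equation}
The vector $x^{[r]}=(x_1,\dots,x_{2r})$ is then the state of a controllable plant with poles $\sigma_1,\dots,\sigma_{2r}$. Let $\mathcal F_r$ be the span of the first $2r$ coordinates of $b(t)$.

\begin{lemma}\label{lem:block}
Consider either of the following cases.
\begin{enumerate}
\item[(a)] The hypotheses of Lemma~\ref{lem:align} hold, $\Psi(x)=d^{-1}\log|x|$, and $\rho=\sigma_n/d$.
\item[(b)] The plant is \eqref{eq:cascade} with $n=2m\ge2$ and $x^{[1]}(0)\ne0$, and $\Psi(x)=\sum_{r=1}^m\log|x^{[r]}|$ and $\rho=\chi(A)$.
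\end{enumerate}
Then for each $K$, all large $\mu$ and every policy,
\begin{equation}\label{eq:block}
\E\big[\Psi(x(\tau))-\Psi(x(0))-\rho\tau+k\log\mu\big]\ge-n\log\mu .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $X$ be the variable inside the expectation.

In case (a), free motion for a time $t\le H$ multiplies $|x|$ by a factor $\gtrsim e^{\sigma_nt}$. Lemma~\ref{lem:align} gives
\[
\E\big(d^{-1}\log(1/\eta_l)-\log(C\mu H)\big)^+\le1.
\]
Hence $\E X\ge-O(\log\log\mu)$.

Case (b) takes four steps.

\emph{Step 1: bounded ranges.} Scale so that $|x^{[1]}(0)|=1$. Lemma~\ref{lem:align} applies to each $x^{[r]}$ with $d=1$. It shows that the negative part of $X$ has $L^2$ norm $O(\log\mu)$. It is therefore enough to prove $X\ge-(m+o(1))\log\mu$ outside an event of probability $o(1)$.

Discard the event that $\eta_l<\mu^{-2}$ for some service and some $x^{[r]}$. Then
\begin{equation}\label{eq:crude}
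|x^{[r]}(t)|\ge\mu^{-3K}|x^{[r]}(s)|,\qquad0\le s\le t\le\tau .
\end{equation}
If some $|u_l|>\mu^Q$, then $|x^{[1]}|\ge\mu^Q/2$ just before or just after $t_l$. For a large constant $Q$, \eqref{eq:crude} then gives $X\ge0$. We may thus assume
\begin{equation}\label{eq:cap}
|u_l|\le\mu^Q\quad\text{for all }l.
\end{equation}

\emph{Step 2: timing errors must be absorbed.} Appendix~\ref{app:sard} proves the following. Outside an event of probability $O(1/\log\mu)$, the bounds \eqref{eq:crude} and \eqref{eq:cap} imply
\begin{align}
\mu^{-1}|u_jf'(t_j)|\lesssim{}&\sum_{l>j}|u_l|\big(|f(t_l)|+|f'(t_l)|\big)\nonumber\\
&+|x^{[r]}(\tau)|\sum_{q<2r}|f^{(q)}(\tau)|\label{eq:absorb}
\end{align}
for all $j\le k$, all $r\le m$ and all $f\in\mathcal F_r$ with $f(t_j)=0$. The rest of the proof is deterministic.

\emph{Step 3: configurations.} Put $a_r=\sigma_{2r}$ and $t_{k+1}=\tau$. Define the weights $w_{r,l}=|u_l|$ for $l\le k$, and $w_{r,k+1}=|x^{[r]}(\tau)|$. A \emph{configuration} places $m$ tokens at positions $l_1\le\dots\le l_m$ in $\{1,\dots,k+1\}$. Its value is
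\[
V=\sum_{r=1}^m\big(\log w_{r,l_r}-a_rt_{l_r}\big).
\]
With all tokens at $k+1$, the value is $\Psi(x(\tau))-\chi\tau$.

To begin, let $l_r$ be the largest maximizer of $\log w_{r,l}-a_rt_l$. These positions are nondecreasing in $r$, because $a_r$ is nonincreasing and $w_{r,k+1}$ is nondecreasing. On the first $2r$ coordinates, $\|e^{-At}\|\lesssim e^{-a_rt}$. So \eqref{eq:state} gives $|x^{[r]}(0)|\lesssim\max_lw_{r,l}e^{-a_rt_l}$. The initial value is therefore at least $\Psi(x(0))-O(\log\log\mu)$.

\emph{Step 4: moving the tokens.} Suppose that
\[
j=l_r<l_{r+1}<\dots<l_i\le k
\]
and that all tokens of rank above $i$ are at $k+1$. We claim that token $r$ can move to a later unoccupied service, or to $k+1$, at a loss in value of at most $\log\mu+O(\log\log\mu)$.

Take $f\in\mathcal F_{i-r+1}$ with $f(t_j)=0$, $f'(t_j)=1$, and double zeros at $t_{l_{r+1}},\dots,t_{l_i}$. Then $f(t)$ is a ratio of two determinants. The denominator has double nodes at $t_j$ and at these zeros. In the numerator, the column $b'(t_j)$ is replaced by $b(t)$.

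Let $N(t)$ count the prescribed double zeros up to time $t$. Lemma~\ref{lem:det}(i), (ii) and \eqref{eq:move} give, for $t_j\le t\le\tau$ and $q\le n$,
\[
|f^{(q)}(t)|\lesssim e^{-\int_{t_j}^ta_{1+N(s)}ds}\le e^{-\int_{t_j}^ta_{r+N(s)}ds}.
\]
Insert $f$ in \eqref{eq:absorb}. The occupied services contribute nothing, and $|x^{[i-r+1]}(\tau)|\le w_{i,k+1}$. So some $l>j$, either unoccupied or equal to $k+1$, satisfies
\[
w_{i,l}\gtrsim\mu^{-1}|u_j|\exp\int_{t_j}^{t_l}a_{r+N(s)}\,ds .
\]
Move the token to $l$ and sort again. If $l=k+1$, it receives rank $i$. The sum $\sum_ra_rt_{l_r}$ increases by exactly the integral above. This proves the claim.

As long as two tokens share a service, take the latest such service and move its highest-ranked token. After fewer than $m$ moves, no service is shared. Then repeatedly move the first token. Each such move advances the earliest occupied position, so at most $k$ moves bring every token to $k+1$. Hence
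\[
\Psi(x(\tau))-\chi\tau\ge\Psi(x(0))-(k+m)\log\mu-O(\log\log\mu),
\]
as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
Types with fewer than two unstable poles have $\chi=0$ and can be ignored. For a complex pair, use Lemma~\ref{lem:block}(a) with $d=1$. For real poles, use Lemma~\ref{lem:block}(b), after dropping the last cascade coordinate if $n$ is odd. In both cases $\rho=\chi$, and $\E\Psi(x(0))$ is finite.

Let $\bar n$ be the largest order. Let $k_i$ count the services of tenant $i$ in $[0,t]$. This interval splits into at most $1+t/H+k_i/K$ blocks, and $k_i\le1+t/M$. Summing \eqref{eq:block} over the blocks gives
\begin{align*}
\E\Psi(x_i(t))\ge{}&\E\Psi(x_i(0))+(\chi(A_i)-\bar n/K)\,t\\
&-(1+\bar n/K)\,\E k_i\log\mu-\bar n\log\mu .
\end{align*}
Now sum over the tenants and use $\sum_i\E k_i\le\mu t$. The coefficient of $t$ in the resulting lower bound is
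\[
\mu\log\mu\Big[\sum_c\alpha_c\chi(A_c)-1-O(1/K)-o(1)\Big].
\]
It is positive for large $K$ and then all large $\mu$. Since $\Psi(x)\le\bar n|x|^2$, the second moments cannot all be bounded.
\end{IEEEproof}

{\bf Virtual Controller Placement:} For the plants in Theorem~\ref{thm:main}(b), an endpoint with a large raw rate $\mu_0$ and a fixed reliability $p$ carries a load of $(1+o(1))\,p\,\mu_0\log\mu_0$, whatever its fixed latency $M$. In \cite{IGC}, latency was found to matter more than reliability for the performance of one loop. For the hosting capacity of a fast endpoint, reliability enters the leading term and network latency does not.

\section{Tenants With Several Inputs}\label{sec:multi}

Let $N^\star(\mu)$ be the supremum of the numbers of copies of one plant that form a stabilizable population.

\begin{theorem}\label{thm:multi}
Let $(A,B)$ be controllable, of order $n$, with only unstable poles and with $\operatorname{rank}B=d$. If $d=n$, then $N^\star(\mu)=\infty$ for $\mu>2\sigma_1$. If $d<n$, then as $\mu\to\infty$,
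\[
\frac{1-o(1)}{n\sigma_1}\le\frac{N^\star(\mu)}{\mu\log\mu}\le\frac{d+o(1)}{\sigma_n}.
\]
\end{theorem}

\begin{IEEEproof}
If $d=n$, serve the tenants in turn and pause for a time $M$ after each round. At each service, cancel the predicted state. For any $\mu'<\mu$, the time since a tenant's last service exceeds $s$ with probability $O(e^{-\mu's})$, uniformly in time. This time is independent of the disturbances. Taking $\mu'>2\sigma_1$ gives bounded second moments.

Now let $d<n$. For the upper bound, pass to the quotient by the largest invariant subspace inside $\ran B$. Lemma~\ref{lem:block}(a) applies to this quotient, whose poles have real parts at least $\sigma_n$. Sum over blocks and tenants as above.

For the lower bound, choose $g\ge M+1$ such that $(e^{Ag},B)$ is controllable. This excludes only countably many $g$. Fix $\rho>\sigma_1$, and put $T=(\log\mu)/\rho$ and $H=T+ng$. Draw $\phi$ uniformly from $[0,T]$ and call at the times $\phi+jg$, $0\le j<n$. Use the impulses, linear in $x(\phi)$, that would reset the state if all waits were zero.

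If the waits are below $\delta$, then $|x(H)|\lesssim\delta e^{\sigma_1T}|x|$, which gives (R2) for small $\varepsilon$. A call is waiting at a given time with probability at most $n/(\nu T)$. So this routine has load $n\rho$, and Lemma~\ref{lem:share} applies.
\end{IEEEproof}

\section{Conclusions, Future Work and Discussions}\label{sec:concl}

We have found the leading-order admission region of a fast Poisson endpoint for single-input tenants whose unstable poles are real or at most two in number. The loads of the tenants add. The load of a plant is the sum \eqref{eq:chi} over every second unstable pole, in place of the entropy that limits static sharing.

Several questions remain open. For plants with three or more unstable poles, some of them complex, we have shown that $\chi$ is achievable but not that it is optimal. For several inputs, Theorem~\ref{thm:multi} gives only the order of the capacity. The results concern stability as $\mu\to\infty$. The second-moment bounds of our policy are large powers of $\mu$, and the best cost at a given load is unknown. Finally, the converse uses the continuous randomness of the ON instants. It does not apply to an exact slot grid, or to actuators that store a command and execute it on their own clock.

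\appendices

\section{Proof of Lemma~\ref{lem:det}}\label{app:det}

Shifting all nodes by $t$ multiplies both the determinants and $e^{-\cE}$ by $e^{-t\tr A}$, so assume $s_1=0$. By controllability, a fixed complex change of basis turns the coordinates of $b(s)$ into the functions $s^qe^{-\lambda s}$. Here $\lambda$ runs over the poles, and $q$ is less than the multiplicity of $\lambda$.

(i) Expand the determinant. Each term is a polynomial times an exponential of modulus $\exp(-\sum_r\sigma_{\pi(r)}s_r)$ for a permutation $\pi$. By the rearrangement inequality, this modulus is at most $e^{-\cE(s)}$.

(ii) Let $\Delta$ be the Vandermonde product and $dU$ the Haar probability measure on the unitary group. For real diagonal matrices $X,Y$, each with distinct entries $x_i$ and $y_j$, the formula of \cite{HC,IZ} reads
\[
\int e^{\tr(XUYU^*)}dU=\Big(\prod_{r<n}r!\Big)\frac{\det[e^{x_iy_j}]}{\Delta(x)\Delta(y)} .
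\]
In the coordinates \eqref{eq:cascade}, the $r$th entry of $b(s)$ is the divided difference of $\lambda\mapsto e^{-\lambda s}$ at $\sigma_1,\dots,\sigma_r$. With $\Lambda=\operatorname{diag}(\sigma_r)$ and $S=\operatorname{diag}(s_r)$, we obtain
\[
|D(s)|=c_n|\Delta(s)|\int e^{-\tr(\Lambda USU^*)}dU
\]
for distinct nodes, where $c_n>0$. By continuity, this also holds for repeated poles. For double nodes, it holds with the vanishing factors of $\Delta(s)$ omitted.

The remaining factors are at least $M$. The integrand is at least $e^{-\cE(s)-C}$ when $\|U-I\|\le1/\log\mu$, and this set has measure $\gtrsim1$. Together with (i), this proves (ii).

(iii) Order the complex numbers by real part and then by imaginary part, and list the poles as $\lambda_1\ge\dots\ge\lambda_n$. The function $D(Tj)$ is a sum of polynomials in $T$ times exponentials $\exp(-T\sum_r\lambda_{\pi(r)}j_r)$. Exchanging two poles shows that $\sum_r\lambda_{\pi(r)}j_r$ is least exactly when every distinct node receives the same multiset of poles as under $\pi=\mathrm{id}$.

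The polynomial that multiplies this exponential is nonzero. To see this, group the rows by pole, and let $v_\lambda(s)$ be the column of monomials belonging to $\lambda$.
\begin{itemize}
\item A simple node that receives $\lambda$ supplies $v_\lambda$ to that group.
\item A double node that receives $\lambda$ twice supplies $v_\lambda$ and $v_\lambda'$, after a column operation.
\item A double node that receives $\lambda\ne\lambda'$ supplies $v_\lambda$ and $v_{\lambda'}$ with the factor $\pm(\lambda-\lambda')$. It also gives terms in which one of these columns is differentiated, and those have lower degree in $T$.
\end{itemize}
The leading coefficient is thus a product of differences of distinct poles and of confluent Vandermonde determinants, all nonzero.

It follows that $e^{\cE(Tj)}D(Tj)=T^{q_j}(P_j(T)+o(1))$, where $q_j\ge0$ and $P_j$ is a nonzero finite sum of imaginary exponentials. The product of the finitely many $P_j$ is nonzero and almost periodic. Its modulus therefore exceeds a fixed positive constant somewhere in every interval of some fixed length. Each $P_j$ is bounded above, so each is bounded away from zero at those points. \hfill$\blacksquare$

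\section{Proof of Inequality \eqref{eq:absorb}}\label{app:sard}

We use Wilkie's theorem that the real field with exponentiation is o-minimal \cite{Wilkie}, through two standard consequences \cite{vdD}. First, a definable family of nonempty sets has a definable selection. Second, in a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and open intervals, with the function $C^1$ and monotone on each interval. The entries of $e^{At}$ are definable because the poles are real.

Fix $r$ and $j\le k\le K$, and work with the plant $x^{[r]}$. The quantities
\[
Y=|x^{[r]}(0)|\ge1,\qquad z=x^{[r]}(0)+\sum_{l<j}u_l\,b(t_l)
\]
are known at service $j-1$, or at the start of the block if $j=1$.

A \emph{completion} consists of times $0\le t_j<\dots<t_k\le\tau\le H$, impulses with $|u_l|\le\mu^Q$, and a vector $y$ with $|y|\ge\mu^{-3K}Y$, such that
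\begin{equation}\label{eq:completion}
z+\sum_{l\ge j}u_l\,b(t_l)=e^{-A\tau}y .
\end{equation}
Every completion has $|y|\le\mu^CY$. Put $\delta_0=1/(\mu\log^2\mu)$. Call a completion \emph{singular} if there is a function $f(t)=c^\top b(t)$ with $f(t_j)=0$ and $\delta_0|u_jf'(t_j)|>\Gamma$, where
\[
\Gamma=\sum_{l>j}|u_l|\big(|f(t_l)|+|f'(t_l)|\big)+|y|\,|e^{-A^\top\tau}c| .
\]
Let $Z$ be the set of values of $t_j$ that occur in singular completions. We show that $|Z|\le C\delta_0\log\mu$.

Select one singular completion for each $t_j\in Z$, definably in $t_j$ and in the parameters $z,Y,\mu$. Apart from finitely many points, $Z$ is a union of at most $C$ intervals on which every coordinate of the selection is $C^1$ and monotone. Let a dot denote differentiation in $t_j$. Differentiate \eqref{eq:completion} and then multiply by $c^\top$. Since $f(t_j)=0$,
\begin{multline}\label{eq:diff}
u_jf'(t_j)+\sum_{l>j}\big(\dot u_lf(t_l)+u_l\dot t_lf'(t_l)\big)\\
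=c^\top e^{-A\tau}(\dot y-\dot\tau Ay).
\end{multline}
We have $|f(t_l)|\le\mu^C|e^{-A^\top\tau}c|$. So there is a constant $Q'$ such that $\omega=\mu^{-Q'}$ satisfies $\omega|f(t_l)|\le|y|\,|e^{-A^\top\tau}c|$. Define
\[
v=\sum_{l>j}\Big(\frac{|\dot u_l|}{|u_l|+\omega}+|\dot t_l|\Big)+|\dot\tau|+\frac{|\dot y|}{|y|}.
\]
Then \eqref{eq:diff} gives $|u_jf'(t_j)|\le Cv\Gamma$. Singularity therefore forces $v\ge1/(C\delta_0)$.

On the other hand, $\int v\,dt_j\le C\log\mu$ on each interval. Indeed, the times are monotone with values in $[0,H]$. Each $u_l$ is monotone and contributes at most $2\log(1+\mu^Q/\omega)$. The same estimate applies to each coordinate of $y$, with $\mu^{-3K}Y$ and $\mu^CY$ in place of $\omega$ and $\mu^Q$. This proves the bound on $|Z|$.

By \eqref{eq:hit}, the actual $t_j$ lies in $Z$ with probability $O(1/\log\mu)$. Take the union over the boundedly many triples $(r,j,k)$. Outside that event, the actual completion is not singular whenever \eqref{eq:crude} and \eqref{eq:cap} hold. Finally, controllability gives $|e^{-A^\top\tau}c|\le C\sum_{q<2r}|f^{(q)}(\tau)|$, and \eqref{eq:absorb} follows. \hfill$\blacksquare$

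\end{document}
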